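# The codispersion coefficient of rough random fields: An exact minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel estimator of the codispersion coefficient is a ratio built from three smoothed variograms, and its theory requires them to be differentiable. We determine how far this requirement can be relaxed. A bivariate field, possibly with a nugget effect, is observed at $n$ random sites in a growing region of volume $O(n)$. Its increments have bounded fourth moments and short-range dependence. The codispersion has smoothness $\beta$ at a fixed nonzero lag, while the continuous parts of the marginal variograms are only assumed to be $O(\{\log(1/|t|)\}^{-a})$ at the origin. We find the minimax mean square error, up to constants, for all $a\ge0$ and $\beta>0$. If $a>1/2$, the rate is the same as when the marginal variograms are known constants near the lag. For the optimal size of the region, this fails for every $a\le1/2$. Over the same classes, none of the three variograms can be estimated faster than logarithmically.

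**Keywords:** Codispersion coefficient; Minimax lower bound; Nadaraya-Watson estimator; Spectral measure; Variogram

**AMS Subject Classification:** 62G05; 62G20; 62H11; 62M30

## 1. Introduction

The codispersion coefficient (Matheron 1965) is the correlation between the increments of two spatial variables over a given lag. Rukhin and Vallejos (2008) studied its sample version on lattices. For irregular sites, Hall and Patil (1994) analysed kernel estimators of the covariance, and García-Soidán (2007) treated the semi-variogram. Cuevas, Porcu and Vallejos (2013) extended this theory to the cross-variogram. Assuming three continuous derivatives, they obtained a mean square error of order $n^{-8/(8+d)}$ in $\mathbb R^d$, and they deduced that a ratio of three kernel estimators is consistent for the codispersion. These rates all rest on derivatives of the functions being smoothed.

The codispersion can be much simpler than its ingredients. It is constant, for instance, whenever the three variograms are proportional, however rough they are. Smooth targets with rough nuisance functions have been studied for independent data. Kennedy et al. (2024) showed that a $\beta$-smooth treatment effect cannot be estimated at its usual rate if the nuisance functions have average Hölder exponent below $(d/4)/(1+d/(2\beta))$. Bradic et al. (2019) found thresholds for root-$n$ estimation under sparsity instead of smoothness. We know of no corresponding result for the codispersion.

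The aim of this paper is to find the exact effect of rough variograms on the estimation of the codispersion. Under the moment and dependence conditions of Section 3, every positive Hölder exponent turns out to be enough, in every dimension. The threshold lies at the modulus of continuity $\{\log(1/|t|)\}^{-1/2}$. The reason is that a variogram has a nonnegative spectral measure, which makes its local Fourier coefficients absolutely summable.

Several of our tools are borrowed. The estimator combines sample splitting and an orthogonal estimating equation (Chernozhukov et al. 2018) with least squares over an $\ell_1$ ball (Greenshtein and Ritov 2004). The usefulness of integrable Fourier transforms is familiar from Barron (1993), and van der Laan (2017) used a variation norm to obtain sufficiently accurate nuisance estimates. The lower bound uses the chi-square method for sparse mixtures (Ingster and Suslina 2003). As in Kennedy et al. (2024), the square of a hidden perturbation produces a smooth bump in the target. The additional difficulty here is that the perturbations must be variograms of actual random fields.

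Section 2 presents an example. Section 3 defines the estimator and states the upper and lower bounds. Section 4 selects the bandwidth that makes them match and examines the kernel estimator. Section 5 treats Gaussian fields, and Section 6 discusses the scope of the results.

## 2. A motivating example

Suppose that one variable has a fine periodic structure, such as planting rows might cause. For lags $t$ near $k$, put $x=t_1-k_1$ and let

$$\gamma_X(t)=\frac{(1+\mu\cos\Omega x)^2}{1+\mu^2/2},\qquad \gamma_Y(t)=1,\qquad \gamma_{XY}(t)=\frac{1+\mu\cos\Omega x}{2}.\tag{1}$$

Stationary fields of this kind, with small $\mu$ and large $\Omega$, are constructed in Appendix A. Their codispersion near $k$ is the constant $\frac12(1+\mu^2/2)^{1/2}$. Kernels with bandwidths much larger than $1/\Omega$ see only the averages $1$, $1$ and $1/2$, so their ratio is close to $1/2$. Smoothness of the codispersion does not prevent this bias.

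The bias arises because averaging does not commute with the geometric mean. We therefore use a weighted arithmetic mean, through the identity

$$\frac12\Big(RA+\frac BR\Big)=\sqrt{AB}+\frac{A}{2R}\Big(R-\sqrt{B/A}\Big)^2,\qquad A,B,R>0.\tag{2}$$

The left side is linear in $A$ and $B$, and an error in the weight $R$ enters only through its square.

## 3. Definitions and main results

Let $|\cdot|$ denote the maximum norm. Fix a lag $k\ne0$ and a number $0<\delta\le|k|/2$. Put $T=\{t:|t-k|\le\delta\}$ and $h_*=\min(1,\delta)/4$. The sites satisfy the following conditions.

- **(A1)** $s_i=\lambda U_i$ for $1\le i\le n$, where the $U_i$ are independent of each other and of the field. They have a fixed bounded density $f_0$ with bounded support, and $\int|f_0(x+y)-f_0(x)|dx\le C|y|$.
- **(A2)** $\lambda=\lambda_n\to\infty$ and $\lambda^d\le n$.

The uniform density on a cube satisfies (A1). We write $f_1(y)=\int f_0(x)f_0(x+y)dx$ and $N=n^2/\lambda^d$. The number of pairs of sites with lag in $T$ is of order $N$.

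The field has the form $Z(s)=(X(s),Y(s))=G(s,\varepsilon_s)$. Here $G$ is a jointly measurable random function, and the $\varepsilon_s$ are i.i.d. and independent of $G$. This covers measurable fields observed with or without measurement error. Put

$$P_{XY}(s,t)=\tfrac12\{X(s+t)-X(s)\}\{Y(s+t)-Y(s)\},$$

and let $P_X=P_{XX}$ and $P_Y=P_{YY}$. For $a\ge0$, $\beta>0$ and $M>1$, the class $\mathcal F=\mathcal F(a,\beta,M)$ consists of the fields with the following properties.

- **(H1)** The increments have mean zero, and the means $\gamma_X(t),\gamma_Y(t),\gamma_{XY}(t)$ of the three products do not depend on $s$. On $T$, $\gamma_X,\gamma_Y\ge1/M$.
- **(H2)** For all $s$, all $t\in T$ and all $P,P'\in\{P_X,P_Y,P_{XY}\}$,
$$\mathbb EP(s,t)^2\le M,\qquad\int|\mathrm{Cov}\{P(s,t),P'(s',t)\}|\,ds'\le M.$$
- **(H3)** The codispersion $\rho=\gamma_{XY}/\sqrt{\gamma_X\gamma_Y}$ satisfies $|\rho(t)-p(t-k)|\le M|t-k|^\beta$ on $T$, for some polynomial $p$ of degree less than $\beta$.
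- **(H4)** Each of $\gamma_X,\gamma_Y$ has the form $\tau1\{t\ne0\}+\gamma^c(t)$, where $\tau\ge0$ and $\gamma^c$ is a continuous semi-variogram with $\gamma^c(t)\le M\{\log(e/|t|)\}^{-a}$ for $0<|t|\le1$.

Condition (H2) plays the part of the integrability conditions of Cuevas et al. (2013). Any bound $\gamma^c(t)=O(|t|^\alpha)$ with $\alpha>0$ implies (H4) for every $a$, with a suitable $M$. Below, $c$ and $C$ are positive constants that do not depend on $n$, $\lambda$, the bandwidth or the member of $\mathcal F$.

For a bandwidth $h$, put $m=\min(n,Nh^d)$ and

$$\epsilon(m)=\begin{cases}m^{-1/2},&a>1/2,\\ m^{-1/2}\log m,&a=1/2,\\ m^{-2a/(1+2a)},&a<1/2.\end{cases}$$

Take disjoint index sets $\mathcal I_1,\dots,\mathcal I_4$ of size $n_0=\lfloor n/4\rfloor$. For $\bullet\in\{X,Y,XY\}$, define

$$\mathcal U_\bullet(\phi)=\frac{\lambda^d}{n_0^2h^d}\sum_{i\in\mathcal I_1}\sum_{j\in\mathcal I_2}\phi\Big(\frac{s_j-s_i-k}h\Big)P_\bullet(s_i,s_j-s_i).$$

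Define $\mathcal U'_\bullet$ in the same way from $\mathcal I_3$ and $\mathcal I_4$. Let $I=[-\frac12,\frac12]^d$ and $J=[-\frac14,\frac14]^d$. Fix a smooth function $0\le\chi\le1$ that equals $1$ on $J$ and is supported in the interior of $I$. Fix also a large constant $C_0$.

*Step 1.* Let $e_\ell(u)=\exp(2\pi \mathrm i\,\ell\cdot u)$ for $\ell\in\mathbb Z^d$, and let $L_0=m^{1/(1+2a)}$. Let $\hat\theta$ be the Euclidean projection of the vector $(\mathcal U_X(\chi\bar e_\ell))_{|\ell|\le\exp L_0}$ on the convex set

$$\Theta=\Big\{\theta:\sum_{|\ell|\le\exp L_0}\sqrt{\log(e+|\ell|)}\,|\theta_\ell|\le C_0\sqrt m\,\epsilon(m)\Big\}.$$

Let $\hat A$ be the real part of $\sum\hat\theta_\ell e_\ell$, truncated to $[1/C_0,C_0]$. Obtain $\hat B$ from $Y$ in the same way, and set $R=(\hat B/\hat A)^{1/2}$.

*Step 2.* Let $V(u)$ be $1_J(u)$ times the vector of monomials of degree less than $\beta$, with the constant first. Put

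$$\hat v=\mathcal U'_{XY}(V),\qquad\hat H=\tfrac12\,\mathcal U'_X(RVV^\top)+\tfrac12\,\mathcal U'_Y(VV^\top/R).$$

The estimator $\hat\rho$ is the first entry of $\hat H^{-1}\hat v$, truncated to $[-1,1]$. It is zero if $\hat H$ is singular.

**Theorem 3.1.** *Assume (A1) and (A2), and let $C_0$ be a sufficiently large constant. For large $n$ and every $h\le h_*$ with $m\ge3$,*

$$\sup_{\mathcal F}\mathbb E\{\hat\rho-\rho(k)\}^2\le C\{\lambda^{-d}+h^{2\beta}+\epsilon(m)^2\}.$$

To state the lower bound, put $\kappa=4a/(1+2a)$ and

$$r_n=\begin{cases}N^{-2\beta/(2\beta+d)},&a>1/2,\\ (N/\log^2N)^{-2\beta/(2\beta+d)},&a=1/2,\\ N^{-2\beta\kappa/(2\beta+\kappa d)}+n^{-\kappa},&0\le a<1/2.\end{cases}$$

In the remaining statements, $M_0$ is a constant depending only on $d,k,\delta,a$ and $\beta$. Infima are taken over all estimators.

**Theorem 3.2.** *Assume (A1), (A2) and $M\ge M_0$. For large $n$,*

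$$\inf_{\tilde\rho}\sup_{\mathcal F}\mathbb E\{\tilde\rho-\rho(k)\}^2\ge c(\lambda^{-d}+r_n).$$

*Over the subclass with $\gamma_X=\gamma_Y=1$ on $T$, the minimax risk is still at least $c(\lambda^{-d}+N^{-2\beta/(2\beta+d)})$.*

The variograms themselves are much harder to estimate.

**Proposition 3.3.** *Under the assumptions of Theorem 3.2, let $\gamma$ be any of $\gamma_X,\gamma_Y,\gamma_{XY}$. For large $n$,*

$$\inf_{\tilde\gamma}\sup_{\mathcal F}\mathbb E\{\tilde\gamma-\gamma(k)\}^2\ge c(\log n)^{-2a}.$$

*This remains true over the subclass with $\rho=1/2$ on $T$.*

All proofs are in Appendix A.

## 4. Bandwidth selection

### 4.1. Bandwidth selection for the two-step estimator

**Theorem 4.1.** *Assume (A1) and (A2). With $C_0$ as in Theorem 3.1 and $h=h_*(r_n/2)^{1/(2\beta)}$, the risk of $\hat\rho$ over $\mathcal F$ is $O(\lambda^{-d}+r_n)$. Consequently, if $M\ge M_0$,*

$$\inf_{\tilde\rho}\sup_{\mathcal F}\mathbb E\{\tilde\rho-\rho(k)\}^2\asymp\lambda^{-d}+r_n.$$

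For $a>1/2$, the best region has $\lambda^d\asymp n^{4\beta/(4\beta+d)}$, and the risk is then of order $n^{-4\beta/(4\beta+d)}$. With $\beta=2$ this is the rate $n^{-8/(8+d)}$ of Cuevas et al. (2013). That rate is thus optimal for the codispersion when $\beta=2$, and it needs no derivative of any variogram. For the same region it cannot be attained when $a\le1/2$. When $a=0$, no estimator is uniformly consistent.

**Table 1.** Minimax mean square error for $d=\beta=2$ and $\lambda^2=n^{4/5}$.

| $a>1/2$ | $a=1/2$ | $1/8\le a<1/2$ | $0\le a<1/8$ |
|---|---|---|---|
| $n^{-4/5}$ | $n^{-4/5}(\log n)^{4/3}$ | $n^{-24a/(5+20a)}$ | $n^{-4a/(1+2a)}$ |

### 4.2. Bandwidth selection for the Nadaraya-Watson estimator

The estimator of Cuevas et al. (2013) is $\breve\rho=\breve\gamma_{XY,h_1}/(\breve\gamma_{X,h_2}\breve\gamma_{Y,h_3})^{1/2}$. Here $\breve\gamma_{\bullet,h}$ is the average of the $P_\bullet(s_i,s_j-s_i)$ with weights $K((k-s_j+s_i)/h)$. No deterministic bandwidths in the range considered there give it a polynomial rate over $\mathcal F$.

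**Proposition 4.2.** *Assume (A1), $\lambda^d\asymp n^{4\beta/(4\beta+d)}$ and $M\ge M_0$. Let $K$ be a bounded, compactly supported density with $\int|K(u+y)-K(u)|du\le C|y|$. For any deterministic bandwidths with $h_i\to0$ and $nh_i^d\to\infty$, and for large $n$,*

$$\sup_{\mathcal F}\mathbb E\{\breve\rho-\rho(k)\}^2\ge c(\log n)^{-4a}.$$

*For every sufficiently small $\alpha>0$, the supremum over the subclass with $\gamma^c(t)\le M|t|^\alpha$ is at least $cn^{-20\alpha}$.*

## 5. An application to Gaussian fields

A Gaussian bivariate Matérn field (Gneiting, Kleiber and Schlather 2010) belongs to $\mathcal F$ for all $a$ and $\beta$, with a suitable $M$. Indeed, its covariances are Hölder continuous, smooth away from the origin and exponentially decaying, and (H2) follows from the formula for Gaussian fourth moments.

If the field is known to be Gaussian, the signs of the increments identify $\rho$ without reference to the variograms. This classical idea (Sheppard 1899) removes the threshold at $a=1/2$.

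**Proposition 5.1.** *Assume (A1) and (A2). There is an estimator of $\rho(k)$ whose mean square error is $O(\lambda^{-d}+N^{-2\beta/(2\beta+d)})$, uniformly over Gaussian fields that satisfy (H1)–(H3) and have $|\rho|\le1-1/M$ on $T$.*

## 6. Discussion and conclusions

Under (A1), (A2) and (H1)–(H4) with $a>0$, the codispersion can be estimated at a rate polynomial in $n$ and $\lambda$, although its three ingredients cannot. Roughness has no effect on the rate when $a>1/2$, and Theorem 4.1 gives its exact cost otherwise.

The results concern rates, and no numerical study is reported. The estimator requires $a$, $\beta$ and an adequate $C_0$. Its first step uses more than polynomially many coefficients. If $\gamma^c(t)\le M|t|^\alpha$ with $0<\alpha\le1$, the proof of Lemma A.1 gives the tail bound $C(1+x)^{-\alpha}$, so $L_0=\alpha^{-1}\log m$ suffices and the number becomes polynomial.

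Our least favourable fields have a nugget effect, and we do not determine the exact rate when nuggets are excluded. Data-driven tuning and confidence intervals also remain to be studied.

## Appendix A. Proofs of the results in Sections 3 to 5

### Proof of Theorem 3.1

For $u\in I$, write $t=k+hu$, $A(u)=f_1(t/\lambda)\gamma_X(t)$ and $B(u)=f_1(t/\lambda)\gamma_Y(t)$. The function $f_1$ is Lipschitz with $f_1(0)>0$, and $1/M\le\gamma_X,\gamma_Y\le\sqrt M$ on $T$. Hence $A$ and $B$ take values in $[1/C_0,C_0]$ when $C_0$ and $n$ are large. Put $\theta_\ell=\int\chi A\bar e_\ell$.

**Lemma A.1.** *For $x\ge0$, $\sum_{|\ell|\ge x}|\theta_\ell|\le C\{\log(e+x)\}^{-a}$.*

*Proof.* Every continuous semi-variogram has a representation

$$\gamma^c(t)=t^\top\Sigma t+\int(1-\cos\omega\cdot t)F(d\omega),$$

with $\Sigma$ positive semidefinite and $F$ a nonnegative measure (Chilès and Delfiner 1999, Chapter 2). The average of $1-\cos\omega\cdot t$ over $|t|\le r$ is at least $c\min(1,r^2|\omega|^2)$. Averaging (H4) therefore gives

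$$r^2\,\mathrm{tr}\,\Sigma+\int\min(1,r^2|\omega|^2)F(d\omega)\le C\{\log(e/r)\}^{-a},\qquad0<r\le1.\tag{3}$$

Call a function *regular* if, on the support of $\chi$, it equals $\int e^{\mathrm i\omega\cdot u}Q(d\omega)$ for a complex measure $Q$ with $|Q|\{|\omega|\ge x\}\le C\{\log(e+x)\}^{-a}$ for all $x\ge0$. Sums of two regular functions are regular. So are products, because $|\omega+\omega'|\ge x$ forces $\max(|\omega|,|\omega'|)\ge x/2$. A function whose derivatives up to order $d+1$ are bounded by $C$ on $I$ is also regular: after multiplication by a smooth cutoff, its Fourier transform is $O((1+|\omega|)^{-d-1})$.

Split $\gamma_X(k+hu)$ into the integral over $|\omega|>1$ and the rest. The first part is regular by (3), since $h\le1$. The rest has bounded derivatives, by (3) with $r=1$ and the bound $\tau\le\sqrt M$. Next,

$$f_1(0)-f_1(y)=\tfrac12\int\{f_0(x+y)-f_0(x)\}^2dx\le C|y|$$

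is a continuous semi-variogram, so the same argument applies to $f_1((k+hu)/\lambda)$. Thus $A$ is regular, and $\theta_\ell=\int\hat\chi(2\pi\ell-\omega)Q(d\omega)$, where $\hat\chi$ is the Fourier transform of $\chi$. As $\hat\chi$ decreases rapidly, $\sum_{|\ell|\ge x}|\hat\chi(2\pi\ell-\omega)|$ is at most $C$ for all $\omega$, and at most $C/(1+x)$ for $|\omega|<x$. Integrating against $|Q|$ proves the lemma. ∎

Group the indices according to $2^j\le\log(e+|\ell|)<2^{j+1}$. Lemma A.1 gives

$$\sum_{|\ell|\le\exp L_0}\sqrt{\log(e+|\ell|)}\,|\theta_\ell|\le C\sum_{1\le2^j\le2L_0}2^{j(1/2-a)}\le C\sqrt m\,\epsilon(m).$$

Hence $\theta=(\theta_\ell)_{|\ell|\le\exp L_0}$ lies in $\Theta$ when $C_0$ is large. The lemma also gives

$$\sum_{|\ell|>\exp L_0}|\theta_\ell|^2\le CL_0^{-2a}\le C\epsilon(m).\tag{4}$$

The next lemma is written for $P=P_X$. Its proof uses only that the mean of $P$ does not depend on $s$ and that $P$ satisfies the two bounds in (H2). It therefore applies to any function of two observations with these properties, and also to $\mathcal U'$.

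**Lemma A.2.** *Let $\tilde A(u)=\lambda^{-d}\int f_0(s/\lambda)f_0((s+t)/\lambda)\,\mathbb E[P(s,t)\mid G]\,ds$. Then $\mathbb E\int_I(\tilde A-A)^2\le C\lambda^{-d}$. For finitely many functions $\phi_\ell$, $\ell\in\mathbb Z^d$, with $|\phi_\ell|\le1_I$,*

$$\mathbb E\max_\ell\frac{|\mathcal U_X(\phi_\ell)-\int\phi_\ell\tilde A|^2}{\log(e+|\ell|)}\le\frac Cm.$$

*The functions may depend on the observations not used in $\mathcal U_X$. In particular, for one such function,*

$$\mathbb E\Big|\mathcal U_X(\phi)-\int\phi A\Big|^2\le C(\lambda^{-d}+m^{-1}).\tag{5}$$

*Proof.* We have $\mathbb E\tilde A=A$. Unless $s'\in\{s,s\pm t\}$, the variables $P(s,t)$ and $P(s',t)$ are independent given $G$. Their covariance then equals that of their conditional means, so (H2) gives $\mathrm{Var}\,\tilde A(u)\le C\lambda^{-d}$.

For i.i.d. variables $\xi_i$ and functions with $|g_\ell|\le\bar g$,

$$\mathbb E\max_\ell\frac{|n_0^{-1}\sum_{i\le n_0}g_\ell(\xi_i)-\mathbb Eg_\ell|^2}{\log(e+|\ell|)}\le\frac{C\,\mathbb E\bar g^2}{n_0}.\tag{6}$$

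To see this, symmetrize with random signs and condition on the $\xi_i$. By Hoeffding's inequality, $|\sum\pm g_\ell(\xi_i)|^2$ exceeds $x\log(e+|\ell|)\sum\bar g(\xi_i)^2$ with probability at most $4(e+|\ell|)^{-x/4}$. Sum over $\ell$ and integrate over $x\ge4(d+1)$.

Now take $\xi_i=(s_i,\varepsilon_{s_i})$. These variables are i.i.d. and independent of $G$. Condition on $G$ and on the unused $\xi_i$. Then $\mathcal U_X(\phi_\ell)$ is a two-sample U-statistic with mean $\int\phi_\ell\tilde A$, and its kernel is bounded in modulus by

$$\bar g_{ij}=\lambda^dh^{-d}\,1_I((s_j-s_i-k)/h)\,|P(s_i,s_j-s_i)|.$$

Given one site, the indicator equals one with probability at most $Ch^d\lambda^{-d}$. By (H2) and the Cauchy–Schwarz inequality, the unconditional moments satisfy

$$\mathbb E\bar g_{ij}^2\le C\lambda^dh^{-d},\qquad\mathbb E\bar g_{ij}\bar g_{ij'}\le C,\qquad\mathbb E\bar g_{ij}\bar g_{i'j}\le C\qquad(i\ne i',\ j\ne j').$$

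First apply (6) to the average over $\mathcal I_1$, conditionally on the variables in $\mathcal I_2$, with envelope $n_0^{-1}\sum_j\bar g_{ij}$. After taking expectations, the bound is $Cn_0^{-1}(\lambda^dh^{-d}/n_0+1)\le C/m$. The remaining conditional mean is an average over $\mathcal I_2$, and a second application of (6) bounds its contribution by $C/n_0$. ∎

Let $\Delta^2=\int_I(\tilde A-A)^2$, and let $\Xi^2$ be the maximum in Lemma A.2 for $\phi_\ell=\chi\bar e_\ell$. Let $y$ be the vector projected in Step 1. Since $\theta\in\Theta$, the projection property and Bessel's inequality give

$$\|\hat\theta-\theta\|_2^2\le\mathrm{Re}\langle y-\theta,\hat\theta-\theta\rangle\le\Delta\|\hat\theta-\theta\|_2+2C_0\Xi\sqrt m\,\epsilon(m).$$

Thus $\|\hat\theta-\theta\|_2^2\le\Delta^2+4C_0\Xi\sqrt m\,\epsilon(m)$. Taking the real part and truncating do not increase the error on $J$. By (4),

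$$D_A:=\int_J(\hat A-A)^2\le\min\{C_0^2,\ \Delta^2+C(1+\sqrt m\,\Xi)\epsilon(m)\}.$$

It follows that $D_A^2\le C\Delta^2+C(1+m\Xi^2)\epsilon(m)^2$. The same holds for $D_B=\int_J(\hat B-B)^2$, so

$$\mathbb E(D_A+D_B)^2\le C\{\lambda^{-d}+\epsilon(m)^2\}.\tag{7}$$

Put $g=\frac12(RA+B/R)$, $H=\int gVV^\top$ and $v=\int\rho(k+hu)\sqrt{AB}\,V$. By (5),

$$\mathbb E|\hat v-v|^2+\mathbb E\|\hat H-H\|^2\le C(\lambda^{-d}+m^{-1}).\tag{8}$$

Write $p(hu)=V(u)^\top\vartheta$ on $J$, with $p$ as in (H3). The first entry of $\vartheta$ is $\rho(k)$, and $|\vartheta|\le C$ because the polynomial is bounded on $J$. Identity (2) gives $\int_J|g-\sqrt{AB}|\le C(D_A+D_B)$, and therefore

$$|v-H\vartheta|\le C(h^\beta+D_A+D_B).$$

Since $g\ge\sqrt{AB}\ge1/C_0$, the smallest eigenvalue of $H$ is at least a constant $c_1>0$. On the event $\|\hat H-H\|\le c_1/2$,

$$|\hat\rho-\rho(k)|\le C\{|\hat v-v|+\|\hat H-H\|+|v-H\vartheta|\}.$$

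By (8), the complementary event has probability at most $C(\lambda^{-d}+m^{-1})$, and on it the error is at most $2$. Combining (7), (8) and $m^{-1}\le\epsilon(m)^2$ completes the proof. ∎

### Proof of Theorem 4.1

We prove the upper bound; the final assertion then follows from Theorem 3.2. In all cases $r_n\ge N^{-2\beta/(2\beta+d)}$ for large $n$, so $m\ge cn^{2\beta/(2\beta+d)}$.

Let $a<1/2$ and $r'=N^{-2\beta\kappa/(2\beta+\kappa d)}$. The function $r\mapsto(Nr^{d/(2\beta)})^{-\kappa}$ is nonincreasing and has the fixed point $r'$. Hence $(Nh^d)^{-\kappa}\le Cr'$, and the two sides have the same order if $r'\ge n^{-\kappa}$. Therefore

$$\epsilon(m)^2\asymp n^{-\kappa}+(Nh^d)^{-\kappa}\asymp r_n.\tag{9}$$

For $a\ge1/2$, substitution gives $\epsilon(Nh^d)^2\asymp r_n$. Comparing $\lambda^d$ with $n^{4\beta/(4\beta+d)}$ shows that

$$\max(\lambda^{-d},r_n)\ge n^{-4\beta/(4\beta+d)}.\tag{10}$$

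Thus $\epsilon(n)^2=o(\lambda^{-d}+r_n)$. In both cases, Theorem 3.1 gives the stated bound. ∎

### A family of fields with prescribed variograms

Let $n^{-2/d}\le h\le h_*$. A *list* is a finite set of terms. Each term $j$ has:

- a weight $w_j>0$;
- a frequency $\Omega_j\in\{0,n^5,2n^5,\dots\}$;
- a type, which is $X$, $Y$ or $XY$;
- a smooth envelope $E_j$ supported in $(-1,1)^d$, whose derivatives of orders $0,\dots,d+1$ are bounded by $1$.

We require $W:=\sum w_j\le4^{-d-2}$. For $t=k+hu$, put $g_j(t)=w_jE_j(u)\cos(\Omega_jhu_1)$.

The *tile* at $x$ is the union of the cubes $x+[-h,h]^d$ and $x+k+[-h,h]^d$. Start with a Poisson process of intensity $W^2/\{3(4h)^d\}$, and delete every point whose tile meets another tile. This is the hard-core thinning of Matérn (1986). The resulting process $\Pi$ has disjoint tiles and intensity $\nu=W^2e^{-W^2}/\{3(4h)^d\}$. A given location is covered with probability $\pi_0=2^{d+1}\nu h^d$. Put $\Lambda^2=2^{d+1}W/(\nu h^d)$. Then

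$$\Lambda^2\pi_0=4^{d+1}W\le\tfrac14,\qquad\Lambda^4\pi_0\le C.\tag{11}$$

For $S\subset\{1,\dots,d\}$, let $\psi_S(u)=1_{[0,1]^d}(u)\prod_{i\in S}(1-u_i)$ and $\partial^S=\prod_{i\in S}\partial_i$. In one dimension,

$$E(u)=\int_0^1\{E(u-y)+(1-y)E'(u-y)\}dy.$$

Applying this in each coordinate gives

$$\sum_S\psi_S*\partial^SE=E.\tag{12}$$

Independently for each $x\in\Pi$, draw a term $j$ with probability $w_j/W$, a uniform subset $S$ and a uniform phase $\varphi$. Define $\eta_x:\mathbb R^d\to\mathbb R^2$ to be zero off the tile at $x$ and, for $|u|\le1$,

$$\begin{aligned}\eta_x(x+hu)&=\psi_S(-u)\cos(\Omega_jhu_1+\varphi)\,\mathbf e_j,\\ \eta_x(x+k+hu)&=-\partial^SE_j(u)\cos(\Omega_jhu_1+\varphi)\,\mathbf e'_j.\end{aligned}$$

Here $\mathbf e_j=\mathbf e_j'=(1,0)^\top$ for type $X$, and $\mathbf e_j=\mathbf e_j'=(0,1)^\top$ for type $Y$. For type $XY$, $\mathbf e_j=(1,0)^\top$ and $\mathbf e_j'=(0,1)^\top$. Put $\eta=\sum_x\eta_x$. Then $|\eta|\le1$, and at each location at most one coordinate of $\eta$ is nonzero.

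Given the marked process, let $\zeta(s)$ be a pair of independent signs with mean vector $\eta(s)$, independently over $s$. Let $Z^0(s)$ be i.i.d. centred Gaussian pairs, independent of everything else, with variances $1-\Lambda^2\pi_0$ and covariance $1/2$. The field of the list is

$$Z(s)=Z^0(s)+\Lambda\,1\{s\text{ is covered}\}\,\zeta(s).$$

The *null field* is obtained by replacing $\eta$ with zero.

**Lemma A.3.** *On $T$, the field of a list has*

$$\gamma_X=1+\sum_{\text{type }X}g_j,\qquad\gamma_Y=1+\sum_{\text{type }Y}g_j,\qquad2\gamma_{XY}=1+\sum_{\text{type }XY}g_j.$$

*It satisfies (H1) and (H2) with a constant depending only on $d$ and $k$. It satisfies (H4), with a constant depending only on $d$, $a$ and $C_1$, if*

$$\sum\{w_j:\log(h^{-1}+\Omega_j)\ge x\}\le C_1x^{-a}\quad\text{for all }x>0.\tag{13}$$

*The null field has $\gamma_X=\gamma_Y=1$ and $\rho=1/2$ at nonzero lags, and satisfies (H1)–(H4) with a constant depending only on $d$ and $k$.*

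*Proof.* The field is stationary and centred. Its two coordinates have variance $1$ and covariance $1/2$, because the product of the coordinates of $\eta$ vanishes. Given $\Pi$, the $\eta_x$ are independent and centred. For $t\ne0$, Campbell's formula gives

$$\mathbb EZ(s)Z(s+t)^\top=\Lambda^2\nu\,\mathbb E\int\eta_0(y)\eta_0(y+t)^\top dy,$$

where $\eta_0$ belongs to a tile at the origin. If $t\in T$, the integrand vanishes unless $y$ lies in the first cube and $y+t$ in the second. Averaging over $\varphi$ produces the factor $\frac12\cos(\Omega_jhu_1)$. Integrating over $y$ and averaging over $S$ produces $-2^{-d}h^dE_j(u)$, by (12). The matrix therefore equals $-\sum_jg_j(t)\mathbf e_j\mathbf e_j'^\top$. This proves the formulas and shows that $\gamma_X,\gamma_Y\ge1/2$ on $T$.

Fourth moments are bounded by (11), and the values on sets more than $6|k|$ apart are independent. This gives (H2).

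Each marginal semi-variogram is a nonnegative nugget plus the semi-variogram of a coordinate of $\Lambda\eta$. The function $\eta_0$ is bounded by $1$ and supported on two cubes of side at most $2h$. On each it has Lipschitz constant at most $C(h^{-1}+\Omega_j)$. Hence

$$\gamma^c(t)\le\Lambda^2\nu\,\mathbb E\int|\eta_0(y+t)-\eta_0(y)|^2dy\le C\sum_jw_j\min\{1,(h^{-1}+\Omega_j)|t|\}.\tag{14}$$

Apply (13) with $x=\frac12\log(e/|t|)$. The terms not counted in (13) contribute at most $C|t|^{1/2}$, so (H4) follows. The same arguments with $\eta=0$ cover the null field. ∎

Consider now a random list with nonrandom $W$, and an independent copy marked by primes. Put

$$\Gamma=\sum_{j,j'}w_jw'_{j'}1\{\Omega_j=\Omega'_{j'}\},\qquad\Gamma^*=W^21\{\Gamma>0\}.$$

**Lemma A.4.** *There is a constant $C_2$ with the following property. Suppose that $\mathbb Ee^{C_2m\Gamma^*}\le3/2$, or that $Nh^d\le n$ and $\mathbb Ee^{C_2m\Gamma}\le3/2$. Then, for large $n$, the law of the data under the null field is within total variation distance $3/4$ of the mixture of their laws over the random list.*

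*Proof.* The data are a function of $\Pi$ and the triples $(s_i,\zeta(s_i),Z^0(s_i))$. The process $\Pi$ and the independent noise $Z^0$ have the same laws in both models. Let $f(s)=\lambda^{-d}f_0(s/\lambda)$, and let $n_\Pi$ be the number of tiles that meet its support. By Markov's inequality, with probability at least $3/4$,

$$n_\Pi\le CW^2\lambda^dh^{-d}\le Cn^3.$$

Fix such a $\Pi$. Given $\eta$, the likelihood ratio of the pairs $(s_i,\zeta(s_i))$ is

$$\prod_{i=1}^n\prod_{r=1}^2\{1+\eta^{(r)}(s_i)\zeta^{(r)}(s_i)\}.$$

Since $\eta^{(1)}\eta^{(2)}=0$, the second moment of the mixed likelihood ratio under the null is

$$\mathbb E\Big(1+\int f\,\eta\cdot\eta'\Big)^n\le\mathbb E\exp\sum_{x\in\Pi}D_x,\qquad D_x=n\int f\,\eta_x\cdot\eta_x'.$$

Here $\eta'$ uses the same tiles, with an independent list and independent marks.

If $\int|F(u+y)-F(u)|du\le C|y|$ for all $y$, a shift by half a period shows that

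$$\Big|\int F(u)\cos(\omega u_1+\varphi)du\Big|\le C'/|\omega|.\tag{15}$$

Suppose that the two frequencies drawn at $x$ differ. Then $D_x/n$ is a sum of at most four such integrals with $|\omega|\ge n^5$. In each of them, $F$ is $f$ times a bounded function that is supported on a cube of side at most $2h$ and is $C/h$-Lipschitz there. By (A1), (15) applies and gives $|D_x|\le Cn^{-4}$. These tiles contribute at most $C/n$ in total.

Given the two lists, the variables $D_x1\{\text{the frequencies at }x\text{ agree}\}$ are independent. They are symmetric, since one phase can be shifted by $\pi$. They are bounded by $y_0=Cn\lambda^{-d}h^d$, and each is nonzero with probability at most $\Gamma/W^2\le1$. The second moment is therefore at most

$$e^{C/n}\,\mathbb E\big[\{1+\Gamma W^{-2}(\cosh y_0-1)\}^{n_\Pi}\big].$$

We have $\log\cosh y_0\le\min(y_0,y_0^2)$, $n_\Pi y_0\le CW^2n$ and $n_\Pi y_0^2\le CW^2Nh^d$. So the expression in square brackets is at most $e^{C_2m\Gamma^*}$. If $Nh^d\le n$, then $y_0\le C$ and $\cosh y_0-1\le Cy_0^2$, so the expression is also at most $e^{C_2m\Gamma}$.

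In either case, the conditional chi-square divergence is at most $\frac32e^{C/n}-1\le1$. The conditional total variation distance is then at most $1/2$. The excluded values of $\Pi$ add at most $1/4$. ∎

### Proof of Theorem 3.2

We use Le Cam's bound in the following form (Tsybakov 2009, Chapter 2). Suppose that one law and a mixture of laws are within total variation distance $3/4$. If the target is constant over the mixture and differs by $\Delta_0$ from its value under the single law, then the minimax mean square error is at least $\Delta_0^2/32$.

Let $c_0\le1$ be a sufficiently small positive constant. Fix a smooth function $q$, supported in $(-1,1)^d$ and equal to a positive constant near the origin. Scale it so that

$$q,\qquad\frac{2q}{1+\sigma^2q^2},\qquad\frac{q^2}{1+\sigma^2q^2}$$

are envelopes for every $\sigma\in[0,1]$.

To check (H3) we use the following observation. If $E$ is smooth and supported in $(-1,1)^d$, it differs from its Taylor polynomial of degree $\lceil\beta\rceil-1$ at the origin by at most $C|u|^\beta$, for all $u$. Hence $\frac12+wE((t-k)/h)$ satisfies (H3) with a fixed constant whenever $0\le w\le Ch^\beta$.

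*The term $\lambda^{-d}$.* Take a Poisson process of intensity $(|k|/4)^{-d}$. Attach to its points i.i.d. pairs $\zeta_x$ of fair signs with correlation $\varrho$, and put $Z(s)=\sum_x\zeta_x1\{|s-x|\le|k|/8\}$. This field has finite range, bounded fourth moments and Lipschitz variograms. On $T$ it has $\gamma_X=\gamma_Y=1$ and $\rho=\varrho$. The data depend on an expected number $O(\lambda^d)$ of marks, and each mark contributes at most $\varrho^2$ to the Kullback–Leibler divergence from the case $\varrho=0$. With $\varrho=c_0\lambda^{-d/2}$, Pinsker's inequality and Le Cam's bound give the lower bound $c\lambda^{-d}$.

*The term $N^{-2\beta/(2\beta+d)}$.* Take $h=N^{-1/(2\beta+d)}$ and one term of type $XY$, with frequency $0$, envelope $q$ and weight $w=c_0h^\beta$. Then $\gamma_X=\gamma_Y=1$ and $\rho=\frac12\{1+wq(u)\}$ on $T$. Conditions (H3) and (13) hold, and $m\Gamma^*\le c_0^2$. Lemma A.4 gives the lower bound $ch^{2\beta}$.

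These two bounds prove the second assertion of the theorem, and the first assertion for $a>1/2$.

*The case $a\le1/2$.* Take $h$ as in Theorem 4.1. If $a<1/2$, (9) gives $\epsilon(m)^2\asymp r_n\asymp h^{2\beta}$. If $a=1/2$, we may assume $r_n\ge\lambda^{-d}$. Then (10) gives $Nh^d\asymp r_n^{-1}\log^2N=o(n)$, so $m=Nh^d$ and the same relation holds.

We first choose the frequencies, by the usual greedy construction of Sidon sequences. There are positive integers $z_1<z_2<\cdots$, with $z_b\le Cb^4$, such that the numbers

$$z_b,\qquad z_b+z_{b'}\ \ (b\ge b'),\qquad z_b-z_{b'}\ \ (b>b')\tag{16}$$

are all distinct. Indeed, the numbers added at step $b$ are $2b$ distinct nonconstant affine functions of $z_b$. Their coincidences with each other and with the $O(b^2)$ earlier numbers exclude only $O(b^3)$ values of $z_b$.

Next we define *levels* $L$, each with a number $n_L$ of *blocks*.

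- If $a<1/2$, there is one level, $L=\lceil m^{1/(1+2a)}\rceil$, and $n_L=1$.
- If $a=1/2$, the levels are the powers of two in $[8\log_2n,\sqrt m]$, and $n_L=\lfloor\sqrt m/L\rfloor$.

Since $m\ge cn^{2\beta/(2\beta+d)}$, for large $n$ every level satisfies $2^L\ge n^8$. In the second case, the number of levels is of order $\log m$. There are at most $n$ blocks in total.

The blocks of level $L$ are $n_L$ disjoint sets of $2^L$ integers in $(4^L,2\cdot4^L]$. Form a random set $\mathcal B$ by choosing one index uniformly from each block, independently. Give an index $b$ of level $L$ the amplitude $\mu_b=c_0\sqrt{L/m}$. The amplitudes chosen at level $L$ sum to at most $2c_0L^{-a}$. The nonrandom quantities $\mu=\sum_{\mathcal B}\mu_b$ and $\sigma^2=\frac12\sum_{\mathcal B}\mu_b^2$ satisfy

$$\mu\le Cc_0,\qquad\sigma^2\asymp c_0^2\,\epsilon(m).\tag{17}$$

Put $\Phi(t)=\sum_{\mathcal B}\mu_b\cos\{n^5z_b(t_1-k_1)\}$ and $q=q((t-k)/h)$. On $T$ we prescribe $\gamma_Y=1$, $2\gamma_{XY}=1+q\Phi$ and

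$$\gamma_X=\frac{(1+q\Phi)^2}{1+\sigma^2q^2}=1+\frac{2q}{1+\sigma^2q^2}\,\Phi+\frac{q^2}{1+\sigma^2q^2}\,(\Phi^2-\sigma^2).\tag{18}$$

The function $\Phi^2-\sigma^2$ is a sum of cosines. It has weight $\mu_b^2/2$ at the frequency $2n^5z_b$, and weight $\mu_b\mu_{b'}$ at each of $n^5(z_b\pm z_{b'})$ for $b>b'$. These formulas therefore define a list with the nonrandom total weight $W=2\mu+\mu^2-\sigma^2\le3\mu$. For small $c_0$ we have $W\le4^{-d-2}$, and Lemma A.3 provides a field with these variograms.

Since $1+q\Phi>0$, the codispersion of this field on $T$ is

$$\rho=\tfrac12(1+\sigma^2q^2)^{1/2},$$

which does not depend on $\mathcal B$. As a function of $u$, $(\rho-\frac12)/\sigma^2$ is supported in $(-1,1)^d$, and each of its derivatives is bounded uniformly in $\sigma$. Since $\sigma^2\le Ch^\beta$, (H3) holds.

The terms whose largest index has level $L$ satisfy $\log(h^{-1}+\Omega_j)\le CL$. Their total weight is at most $(2+2\mu)\,2c_0L^{-a}\le8L^{-a}$. Summing over the levels with $CL\ge x$ gives (13). Hence all these fields lie in $\mathcal F$ when $M\ge M_0$.

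It remains to apply Lemma A.4. Let $\mathcal B'$ be an independent copy of $\mathcal B$, and put $\Upsilon=\sum_{\mathcal B\cap\mathcal B'}\mu_b^2\le1$. Because the numbers (16) are distinct, a frequency shared by the two lists involves only shared indices. Hence $\Gamma\le4\Upsilon+\Upsilon^2\le9\Upsilon$. When $a<1/2$ there is one block, so also $\Gamma^*\le9\Upsilon$. If $9C_2c_0^2\le\frac12\log2$, then

$$\mathbb Ee^{9C_2m\Upsilon}=\prod_{\text{blocks}}\big\{1+2^{-L}(e^{9C_2c_0^2L}-1)\big\}\le\exp\sum_{\text{blocks}}2^{-L/2}\le\exp(n^{-3}).$$

The first condition of Lemma A.4 thus holds if $a<1/2$, and the second holds if $a=1/2$. By (17), $\rho(k)-\frac12\ge c\,\epsilon(m)$. Le Cam's bound gives a risk of at least $c\,\epsilon(m)^2\ge c'r_n$. ∎

### Proof of Proposition 3.3

Take $h=n^{-2/d}$ and one term of each type, all with frequency $0$, envelope $q$ and weight $w=c_0(\log n)^{-a}$. On $T$ we have $\gamma_X=\gamma_Y=2\gamma_{XY}=1+wq(u)$, so $\rho=1/2$. Condition (13) holds. Since $m\le1$, we have $m\Gamma^*\le9c_0^2$, and Lemma A.4 applies. At $k$, each variogram differs from its null value by at least $wq(0)/2$. Le Cam's bound completes the proof. ∎

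### Proof of Proposition 4.2

Use (18) with $h=h_*$, $\Phi(t)=\mu\cos\{n^5(t_1-k_1)\}$, $\sigma^2=\mu^2/2$ and $\mu=c_0(\log n)^{-a}$. Conditions (H3) and (13) hold, so the field lies in $\mathcal F$. On a fixed neighbourhood of $k$, its variograms have the form (1) with amplitude $q(0)\mu$. Moreover, $\rho(k)-\frac12\asymp\mu^2$.

After rescaling, we may assume that $K$ is supported in $I$. Pairs of equal sites have weight zero for large $n$. Multiply the numerator and denominator of the kernel average with bandwidth $h_i$ by $\lambda^d/\{n(n-1)h_i^d\}$. Each becomes the mean, over all splits of the sample, of a statistic $\mathcal U(K(-\,\cdot))$, with $P\equiv1$ in the denominator. By (5) and Jensen's inequality, each is within $O_P(n^{-c_2})$ of

$$\int K(u)f_1((k-h_iu)/\lambda)\,\gamma(k-h_iu)\,du,$$

with $\gamma\equiv1$ in the denominator. Here $c_2\in(0,1)$ depends only on $\beta$ and $d$, because $Nh_i^d\ge n/\lambda^d$ for large $n$.

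By (15), the cosine terms contribute $O(h_i^{-1}n^{-5})=O(n^{-4})$ to these integrals. The three kernel averages are therefore within $O_P(n^{-c_2})$ of $1/2$, $1$ and $1$. Hence $\breve\rho=\frac12+O_P(n^{-c_2})$, and its error is at least $c\mu^2$ with probability tending to one.

For the last assertion, take $\mu=c_0n^{-5\alpha}$ with $10\alpha<c_2$. By (14), $\gamma^c(t)\le Cc_0|t|^\alpha$, and the same argument applies. ∎

### Proof of Proposition 5.1

Let $P=\operatorname{sign}P_{XY}$. Sheppard's formula gives $\mathbb EP(s,t)=(2/\pi)\arcsin\rho(t)$.

We use Lemma 1 of Arcones (1994), for Hermite rank two. It implies the following. If $\xi$ and $\xi'$ are jointly Gaussian standard vectors in $\mathbb R^2$, and $F$ is even with $|F|\le1$, then

$$|\mathrm{Cov}\{F(\xi),F(\xi')\}|\le C\sum_{r,r'}(\mathbb E\xi_r\xi'_{r'})^2.$$

For $t\in T$, the covariance matrix of $Z(s+t)-Z(s)$ has eigenvalues bounded away from zero, and $P$ is an even function of this vector. Thus $|\mathrm{Cov}\{P(s,t),P(s',t)\}|$ is at most $C$ times the sum of the squared covariances between the increments at $s$ and at $s'$. Each of these squares is twice a covariance between two of $P_X,P_Y$. By (H2), they are integrable in $s'$, so Lemma A.2 applies to $P$.

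Take $h=N^{-1/(2\beta+d)}$. In Step 2, compute $\hat v=\mathcal U'(V)$ from $P$, and $\hat H=\mathcal U'(VV^\top)$ from the constant function $1$. The function $(2/\pi)\arcsin\rho$ satisfies (H3) with a larger constant, because $|\rho|\le1-1/M$ and the polynomial in (H3) has bounded coefficients. The last part of the proof of Theorem 3.1 now applies with $g=f_1(t/\lambda)$ and without the terms $D_A,D_B$. It yields an estimator of $(2/\pi)\arcsin\rho(k)$ with risk at most $C(\lambda^{-d}+m^{-1}+h^{2\beta})$. Since $n^{-1}\le\lambda^{-d}$, this has the stated order. Applying the Lipschitz map $x\mapsto\sin(\pi x/2)$ completes the proof. ∎
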